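# Anomalous Spectral Edges of Long-Range Correlated Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saberi and Moessner introduced symmetric random matrices built from the signs of a planar Gaussian field with covariance $(1+r^2)^{-H}$, and found a bounded limiting spectrum for $H>1/2$. We prove that this regime contains a further transition, at $H_*\simeq0.654$. For $H>H_*$, the limiting fraction of eigenvalues within $\delta$ of the edge obeys the semicircle scaling $\delta^{3/2}$. For $1/2<H<H_*$ it is of order $\delta^{\theta(H)}$, where $\theta$ solves an explicit Gamma-function equation and takes every value in $(2,\infty)$. At $H_*$ it is of order $\delta^2/\log^2(1/\delta)$. We also show that the known support bound is too large by a factor tending to $\sqrt2$ as $H\downarrow1/2$, and that sufficiently strong independent sign noise restores the exponent $3/2$ without changing $H$.

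*Introduction.*—Can correlations between bounded entries change the way in which a random-matrix spectrum ends? Saberi and Moessner [1] studied sign matrices whose correlations decay as $r^{-2H}$. They found algebraic tails for $H<1/2$, and a bounded spectrum for $H>1/2$ that tends to the semicircle as $H\to\infty$. Similar covariances arise in critical lattice models [2]. Their phase diagram leaves open how far the square-root edge of the semicircle extends into the bounded regime.

General theory favors the square root. Ajanki, Erdős, and Krüger proved that a Dyson equation with a bounded, suitably regular and nondegenerate kernel has only square-root edges and cubic cusps [3]. Edge universality is known for correlated matrices with sufficiently fast decay [4], down to decay exponents above two in the Gaussian case [5]. Both a bounded kernel and such decay require $H>1$ here. Other edge exponents occur for deformed Wigner matrices, which inherit them from an added diagonal matrix [6]. Vanishing blocks of variances produce other singularities at the origin [7]. For matrices with independent, power-law correlated rows, the edge has been examined numerically [8].

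Here we determine the edge exponent of the ensemble of Ref. [1] for every $H>1/2$. The square-root law extends down to $H_*\simeq0.654$ and no further. Below this point the correlations generate a continuously varying exponent.

The mechanism has two precedents outside random matrix theory. The threshold is of the kind found by Joseph and Lundgren for nonlinear elliptic equations [9], and we use the idea of Brezis and Vázquez that a stable singular solution must be the extremal one [10]. The exponent and the critical logarithm parallel the total-progeny tails of killed branching random walks [11], although our proof does not use those results.

*Model.*—Let $X_{ij}$ be the signs of a centered stationary Gaussian field on $\mathbb Z^2$ with covariance $\rho(r,s)=(1+r^2+s^2)^{-H}$. Restrict $X$ to an $L\times L$ square. The matrix and the sign covariance are

$$A_L=\frac{X+X^T}{2\sqrt L},\qquad R(r,s)=\frac2\pi\arcsin\rho(r,s).\tag{1}$$

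Let $F(k,p)$ be the spectral density, whose Fourier coefficients are $R(r,s)$. It is even in each momentum, so we work on $[0,\pi]$ and write

$$\langle g\rangle=\frac1\pi\int_0^\pi g(k)\,dk,\qquad Sg(k)=\frac1{2\pi}\int_0^\pi F(k,p)g(p)\,dp.\tag{2}$$

As explained in Ref. [1], the limit theorem for stationary finite-variance functions of independent variables [12] applies. The eigenvalue distribution of $A_L$ converges to a deterministic even measure $\mu$, with

$$\int\frac{\mu(d\lambda)}{z-\lambda}=\langle m_z\rangle,\qquad \frac1{m_z}=z-Sm_z.\tag{3}$$

Here $m_z(k)$ is analytic and has negative imaginary part for $\operatorname{Im}z>0$.

We assume $H>1/2$ throughout. The edge $E=\max\operatorname{supp}\mu$ then satisfies $E\le2\sqrt V$, where $V=\frac12\sum_rR(r,0)$ [1]. Our observable is the limiting fraction of eigenvalues near the edge,

$$N(\delta)=\mu\big((E-\delta,\infty)\big).$$

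*Edge exponents.*—Put $\beta=H-\frac12$. For $H<1$ and $\beta<s<1-\beta$, define

$$\Lambda(s)=\frac{\beta\,\Gamma\!\left(\frac{s-\beta}2\right)\Gamma\!\left(\frac{1-s-\beta}2\right)}{2^{1+\beta}\sqrt\pi\,\Gamma(1-\beta)}.\tag{4}$$

This function is strictly convex, is symmetric about $s=1/2$, and diverges at both endpoints. Its logarithmic derivative in $\beta$ exceeds $1/\beta-\log2>0$, because the digamma function is increasing. The minimum $\Lambda(1/2)$ tends to zero as $H\downarrow1/2$ and equals $1.149\ldots$ at $H=2/3$. There is therefore a unique $H_*\in(1/2,2/3)$ at which $\Lambda(1/2)=1$. For $H\le H_*$, let $\sigma\in(\beta,1/2]$ be the smaller root of $\Lambda(\sigma)=1$.

**Theorem.** *For the ensemble (1), as $\delta\downarrow0$,*

$$\begin{aligned}
N(\delta)&\asymp\delta^{\theta},\quad\theta=1/\sigma, &&1/2<H<H_*,\\
N(\delta)&\asymp\delta^2/\log^2(1/\delta), &&H=H_*,\\
N(\delta)&\sim C_H\,\delta^{3/2},\quad C_H>0, &&H>H_*.
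\end{aligned}\tag{5}$$

The symbol $\asymp$ means that the ratio lies between two positive constants depending on $H$. The exponent $\theta$ decreases continuously from $\infty$ to $2$ as $H$ increases to $H_*$, and then jumps to $3/2$. For example, $\theta\simeq4.42$ at $H=3/5$. At $H=5/8$, one of the values simulated in Ref. [1], $\theta\simeq3.29$.

*Scale-invariant response.*—We outline the mechanism here and give the proof in the Supplemental Material. For real $x>E$, the response $m_x(k)$ is positive and largest at $k=0$. If it diverges there as $x\downarrow E$, Eq. (3) becomes

$$1/m=Dm,\qquad Dm(k)\equiv Sm(0)-Sm(k).\tag{6}$$

For $H<1$ and small $q=\sqrt{k^2+p^2}$, the kernel $F$ approaches

$$F_0(q)=Aq^{2H-2},\qquad A=2^{3-2H}\,\Gamma(1-H)/\Gamma(H).$$

With this kernel on the half-line, Eq. (6) has the exact solution

$$m_0(k)=ak^{-\beta},\qquad a^2=\frac{\sqrt\pi\,\beta\,\Gamma(H)}{2^{1-\beta}\,\Gamma(1-\beta)}.\tag{7}$$

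Relative perturbations of $m_0$ are propagated by the integral operator on $(0,\infty)$ with kernel

$$K_0(k,p)=\frac{m_0(k)F_0(q)m_0(p)}{2\pi},\qquad K_0\,k^{-s}=\Lambda(s)\,k^{-s}.\tag{8}$$

A positive symmetric kernel homogeneous of degree $-1$ has $L^2$ norm equal to its multiplier on $k^{-1/2}$ [13]. Thus $\|K_0\|_2=\Lambda(1/2)$.

The corresponding operator for the true response has norm at most one. This excludes a divergence for $H>H_*$ (Sec. S4). For $H\le H_*$ we construct a singular solution for the full lattice covariance and show that it is stable (Sec. S2).

For $H<H_*$, a shift $\delta$ in energy changes this solution by a relative amount of order $\delta k^{-\sigma}$. The change reaches order one at $k\approx\delta^{1/\sigma}$. The fraction of modes below this momentum gives the order of $N(\delta)$ (Sec. S3).

*Support bound and short-distance correlations.*—The singular solution also locates the edge. As $H\downarrow1/2$,

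$$E^2\sim2V\sim\frac4{\pi(2H-1)}.\tag{9}$$

In this limit the bound $E\le2\sqrt V$ can be improved by exactly a factor $\sqrt2$.

The anomalous part of the theorem cannot be extended to all fields with the same decay exponent. Multiply each $X_{ij}$ by an independent sign of mean $\sqrt\tau$. This replaces $F$ by $\tau F+1-\tau$ and preserves $H$. For each $H\in(1/2,H_*]$ and all sufficiently small $\tau>0$, the new ensemble has $N(\delta)\sim C\delta^{3/2}$ (Sec. S4). This is why the proof needs explicit estimates of the covariance at short distances.

*Conclusions.*—The bounded regime of Ref. [1] consists of two phases, separated by the loss of stability of a scale-invariant response. Our results concern the integrated density after $L\to\infty$. They do not give a pointwise asymptotic for the density in the anomalous phase, or the fluctuations of individual extreme eigenvalues there.

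---

# Supplemental Material

We first estimate the covariance, then construct the singular solution, count the eigenvalues near its edge, and finally treat the square-root phase. Constants $c,C>0$ may depend on $H$ and may change between occurrences.

## S1. Covariance and response outside the spectrum

*Monotonicity.*—As in Ref. [1], write

$$\rho(r,s)=\frac1{\Gamma(H)}\int_0^\infty t^{H-1}e^{-t}e^{-t(r^2+s^2)}\,dt.$$

The Taylor coefficients of the arcsine are nonnegative. Hence both $R$ and $w=R-\frac2\pi\rho$ are positive mixtures of Gaussians. Their spectral densities are positive mixtures of $\vartheta_t(k)\vartheta_t(p)$, where

$$\vartheta_t(k)=\sum_{r\in\mathbb Z}e^{-tr^2}\cos kr=\sqrt{\pi/t}\,\sum_{n\in\mathbb Z}e^{-(k+2\pi n)^2/4t}.$$

By the Jacobi triple product, $\vartheta_t$ is positive and decreasing on $[0,\pi]$. So $F$ decreases in each variable and $F\ge F(\pi,\pi)>0$. In particular,

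$$|g|\le\bar g\quad\Longrightarrow\quad|Sg(k)-Sg(k')|\le|S\bar g(k)-S\bar g(k')|.\tag{S1}$$

The function $S1=\frac12\sum_rR(r,0)\cos kr$ is continuous, with maximum $V$. Therefore $S$ is compact on $C[0,\pi]$.

*Response at real energy.*—The sign of $\operatorname{Im}m_z$ and Eq. (3) give $|m_z|\le1/\operatorname{Im}z$. For large $\operatorname{Im}z$ the equation is a contraction, and its solution is

$$m_z=\sum_{n\ge0}a_nz^{-2n-1},\qquad a_0=1,\quad a_n=\sum_{i+j=n-1}a_i\,Sa_j.\tag{S2}$$

Thus $m_z(k)$ is the Stieltjes transform of a probability measure with even moments $a_n(k)$. These measures average to $\mu$, so $a_n\le E^{2n}$ almost everywhere, and everywhere by continuity. For $x>E$ it follows that $m_x$ is positive, continuous, and decreasing in $k$.

We will use a comparison principle. If $\bar m>0$ is integrable, then

$$1/\bar m+S\bar m\le x\quad\Longrightarrow\quad E\le x\ \text{ and }\ m_x\le\bar m.\tag{S3}$$

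Indeed, the iterates of $m\mapsto(1+mSm)/x$, started at zero, stay below $\bar m$ and increase to the series (S2). The same argument applies to any smaller nonnegative kernel.

For $x>E$, put $b_x=-\partial_x\log m_x$ and $K_xg=m_xS(m_xg)$. Differentiating Eq. (3) and using the Stieltjes representation gives

$$b_x=m_x+K_xb_x,\qquad 0<b_x\le(x-E)^{-1}.\tag{S4}$$

For fixed $x$, this implies $K_xb_x\le(1-\epsilon)b_x$ with some $\epsilon>0$. Consequently $(1-K_x)^{-1}$ exists on bounded functions and preserves positivity. Schur's test also gives $\|K_x\|_2<1$.

A second derivative gives $m''/m^2-Sm''=2b^2/m$. Multiply by $mb$, average, and use $b/m-S(mb)=1$. The result is $\langle m''\rangle=2\langle b^3\rangle$, that is,

$$\int\frac{\mu(d\lambda)}{(x-\lambda)^3}=\langle b_x^3\rangle.\tag{S5}$$

Finally, $\log(xm_x)=-\log(1-Sm_x/x)$ is a series in $1/x$ with nonnegative coefficients. Hence $b_x(k)$ and $b_x(k)^3$ are completely monotone in $x>E$.

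*Singular part of the kernel.*—Let $H<1$. The two forms of $\vartheta_t$ give $F=f(q)+W$, with $W=W_1+W_2$ and

$$f(q)=\frac2{\Gamma(H)}\int_0^\infty t^{H-2}e^{-t-q^2/4t}\,dt,$$

$$W_1=\sum_{n\in\mathbb Z^2\setminus0}f\big(|(k,p)+2\pi n|\big),\qquad W_2=\sum_{r,s}w(r,s)\cos kr\cos ps.$$

The same integral without $e^{-t}$ equals $F_0$. Hence $|f'|\le|F_0'|$ and $0\le F_0-f\le2/(1-H)$. Moreover,

$$\frac f{F_0}\le e^{-q},\qquad\frac{|f'|}f\le1+\frac1q,\qquad F_0-f\ge\frac{4(1-e^{-q})}q.\tag{S6}$$

All three are equalities at $H=1/2$, where $f=4e^{-q}/q$. The left sides are averages of $e^{-t}$, $q/2t$, and $2t^{-1}(e^t-1)e^{-q^2/4t}$, respectively. In each case the weight is proportional to $t^H$ times a function independent of $H$. Increasing $H$ shifts the weight to larger $t$, which lowers the first two averages and raises the third.

*Regular part of the kernel.*—For $1/2<H\le2/3$ we claim

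$$W\le1.42,\qquad W\le0.76\ \text{ if }q\ge\tfrac94,\qquad W(0,p)-W(k,p)\le1.28\,k.\tag{S7}$$

The constant $A$ increases with $H$, so in this range $A<6.3$ and $F_0(\pi)<3$. Grouping lattice points by their maximum norm gives, on $[0,\pi]^2$,

$$\sum_{n\ne0}e^{-|(k,p)+2\pi n|}\le e^{-\pi}+2e^{-\sqrt2\pi}+5e^{-2\pi}+\sum_{j\ge2}8je^{-(2j-1)\pi}<0.08.$$

All these distances are at least $\pi$. Equation (S6) therefore yields $W_1\le0.24$ and $W_1(0,p)-W_1(k,p)\le0.32k$.

Next, $w(0,0)=1-2/\pi$. Elsewhere $\rho\le2^{-1/2}$, and $(\arcsin\rho-\rho)/\rho^3$ is increasing, so

$$0\le w(r,s)\le0.141\,(1+r^2+s^2)^{-3/2}.$$

The planar Fourier transform of $(1+r^2+s^2)^{-3/2}$ is $2\pi e^{-q}$. Poisson summation gives

$$W_2\le1-\tfrac2\pi+0.141\,(2\pi\cdot1.08-1)<1.18,$$

$$|W_2(0,p)-W_2(k,p)|\le\sum_{r,s}w(r,s)(1-\cos kr)\le0.141\cdot2\pi\cdot1.08\,k\le0.96k.$$

If $q\ge9/4$, one momentum exceeds $\pi/2$. Since $\vartheta_t(\pi/2)\le1$, we then have $W_2\le\sum_rw(r,0)<0.52$, using $\sum_{r\ge1}(1+r^2)^{-3/2}<0.53$. This proves Eq. (S7).

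For every $H\in(1/2,1)$, the same estimates show that $W$ is bounded and $|W(0,p)-W(k,p)|\le Ck$.

## S2. The singular solution

*Exact powers.*—Let

$$D_0g(k)=\frac1{2\pi}\int_0^\infty[F_0(p)-F_0(q)]\,g(p)\,dp.$$

For $\alpha>-1$ and $\xi=\beta+\alpha/2\in(0,1)$, the Gaussian representation of $F_0$ gives

$$D_0p^\alpha=\frac{2^\alpha\,\Gamma(\frac{1+\alpha}2)}{\pi\Gamma(H)}\int_0^\infty t^{\xi-1}\big(1-e^{-k^2/4t}\big)dt.$$

The last integral equals $(k/2)^{2\xi}\,\Gamma(1-\xi)/\xi$. By the duplication formula,

$$a^2D_0p^{-\beta}=k^\beta,\qquad a^2D_0p^{1-2\beta}=2^{-\beta}\beta k.\tag{S8}$$

This verifies Eq. (7). Equation (8) follows from

$$\int_0^\infty(1+t^2)^{\beta-1/2}\,t^{-\beta-s}\,dt=\tfrac12B\!\left(\tfrac{s-\beta}2,\tfrac{1-s-\beta}2\right).$$

*Construction on the lattice.*—In the rest of this section $0<\beta\le1/6$. Then $a^2\le\pi\beta/2$ and $2^{-\beta}\beta<0.15$. We show that $\mathcal TU=a^2D(1/U)$ preserves the closed convex set

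$$\mathcal C=\left\{U\in C[0,\pi]:\ -\tfrac23\beta k\le U(k)-k^\beta\le\tfrac75\beta k\right\}.$$

Put $\omega(k)=\frac23\beta k^{1-\beta}$, which is less than $0.29$ on $[0,\pi]$. Every $U\in\mathcal C$ satisfies $U\ge k^\beta(1-\omega)$, and

$$p^{-\beta}-\tfrac75\beta p^{1-2\beta}\le\frac1{U(p)}\le p^{-\beta}+\beta p^{1-2\beta},\qquad\langle1/U\rangle<1.22.\tag{S9}$$

For the upper bound, use $0\le f(p)-f(q)\le F_0(p)-F_0(q)$ and Eqs. (S7)–(S9):

$$\mathcal TU\le k^\beta+\left(0.15+\tfrac\pi4\cdot1.28\cdot1.22\right)\beta k\le k^\beta+\tfrac75\beta k.$$

For the lower bound, drop the nonnegative contribution of $W_2$ and unfold the sum over images in $p$. This gives an integral over $p>0$ of the even periodic extension of $1/U$. Its kernel is nonnegative, being a mixture of $[\vartheta_t(0)-\vartheta_t(k)]e^{-p^2/4t}$. The lower bound in Eq. (S9) is decreasing in $p$, so it also holds for the periodic extension. Hence

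$$\mathcal TU(k)\ge\sum_{n\in\mathbb Z}\big[\Psi(2\pi n)-\Psi(k+2\pi n)\big],\qquad\Psi=\Psi_1-\tfrac75\beta\Psi_2.\tag{S10}$$

Here $\Psi_1$ and $\Psi_2$ are $\frac{a^2}{2\pi}\int_0^\infty f(q)p^\alpha dp$ with $\alpha=-\beta$ and $\alpha=1-2\beta$. Explicitly, $\Psi_2(k)=2^{-\beta}\beta e^{-|k|}$ and

$$\Psi_1(k)=\frac{2^{\beta-1}\beta}{\Gamma(1-\frac\beta2)}\int_0^\infty t^{\beta/2-1}e^{-t-k^2/4t}dt=\frac\beta{\Gamma(1-\beta)}\int_1^\infty\frac{e^{-|k|v}\,dv}{(v^2-1)^{(1+\beta)/2}}.$$

These are two standard integrals for the modified Bessel function of order $\beta/2$.

Both $\Psi_i$ are convex and decreasing on $(0,\infty)$. The image sum

$$J_i(k)=\sum_{n\ne0}[\Psi_i(k+2\pi n)-\Psi_i(2\pi n)]$$

is thus even and convex on $[-\pi,\pi]$. It vanishes at zero, and

$$J_i(\pi)=\Psi_i(\pi)-2\Psi_i(2\pi)+2\Psi_i(3\pi)-\cdots\le\Psi_i(\pi).$$

So $0\le J_i(k)\le\Psi_i(\pi)k/\pi$. The $\Psi_2$ term in Eq. (S10) therefore subtracts at most $0.21\beta k$. Since $\Psi_1(\pi)\le\beta e^{-\pi}\Gamma(5/12)/\sqrt2$, the images of $\Psi_1$ subtract at most $0.024\beta k$.

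For the remaining term, Cauchy–Schwarz gives

$$\begin{aligned}
k^\beta-[\Psi_1(0)-\Psi_1(k)]&=\frac{2^{\beta-1}\beta}{\Gamma(1-\frac\beta2)}\int_0^\infty t^{\beta/2-1}(1-e^{-t})(1-e^{-k^2/4t})\,dt\\
&\le\frac{2^{\beta-1}\log2}{\sqrt{1-\beta}}\,\beta k\le0.43\,\beta k.
\end{aligned}$$

Here we used $\int_0^\infty(1-e^{-k^2/4t})^2dt=\frac12k^2\log2$ and

$$\int_0^\infty t^{\beta-2}(1-e^{-t})^2dt=\frac{2(1-2^{-\beta})\,\Gamma(1+\beta)}{\beta(1-\beta)}\le\frac{2\log2}{1-\beta}.$$

Since $0.21+0.024+0.43<2/3$, we have $\mathcal T\mathcal C\subset\mathcal C$.

The map $\mathcal T$ is continuous by dominated convergence. Its image is equicontinuous by Eq. (S1), because $S(p^{-\beta})$ is continuous on $[0,\pi]$. Schauder's theorem gives a fixed point $U$. Then $m_*=a/U$ solves Eq. (6), and $m_*\asymp k^{-\beta}$.

*Stability.*—Let $K_*(k,p)=m_*(k)F(k,p)m_*(p)/2\pi$. We claim that on $(0,\pi]^2$

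$$\big(1-C\sqrt k-C\sqrt p\,\big)K_0\le K_*\le K_0.\tag{S11}$$

The lower bound follows from $F\ge F_0-C$ and Eq. (S9). For the upper bound it suffices to prove

$$F\le F_0\,(1-\omega(k))(1-\omega(p)).$$

By concavity, $\omega(k)+\omega(p)\le\frac23\,2^{7/12}\beta q^{1-\beta}\le\beta q^{1-\beta}$.

If $q\le1$, Eqs. (S6) and (S7) give $F_0-F\ge4(1-e^{-1})-1.42>1.1$. This exceeds $\beta q^{1-\beta}F_0\le1.05$, as required.

Suppose now that $1\le q\le\sqrt2\pi$. Since $-\log(1-\omega)\le1.2\,\omega$ for $\omega\le0.29$, it is enough to show $e^{1.2\beta q}F\le F_0$. Concavity of the digamma function $\psi$ gives

$$\frac{\Gamma(\frac12-\beta)}{\Gamma(\frac12+\beta)}\ge e^{-2\beta\psi(1/2)}\ge7^{2\beta}.$$

Also $e^{0.6q}\le3.5q$ on this interval. Hence $F_0\ge(4/q)(3.5q)^{2\beta}\ge(4/q)e^{1.2\beta q}$, and

$$e^{1.2\beta q}F/F_0\le e^{-0.8q}+qW/4.$$

Insert the bounds (S7) on $[1,9/4]$ and $[9/4,\sqrt2\pi]$. The resulting functions of $q$ are convex, and their endpoint values are below $0.97$. This proves Eq. (S11).

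*Identification with the edge.*—Let $H\le H_*$ and $x_*=Sm_*(0)$. Equation (6) reads $1/m_*+Sm_*=x_*$. By Eq. (S3), $E\le x_*$ and $m_x\le m_*$ for $x\ge x_*$. Subtracting the two Dyson equations shows that $\phi=1-m_x/m_*\in[0,1)$ obeys

$$\frac\phi{1-\phi}=(x-x_*)\,m_*+K_*\phi.\tag{S12}$$

At $x=x_*$, the bound $\|K_*\|_2\le\Lambda(1/2)\le1$ gives $\langle\phi^2/(1-\phi)\rangle\le\langle\phi^2\rangle$. Thus $\phi=0$ and $m_{x_*}$ is unbounded. Since $m_x$ is bounded for every $x>E$, we conclude that $x_*=E$.

As $\beta\downarrow0$, we have $F(0,p)=Ap^{2\beta-1}+O(1)$ uniformly. With Eq. (S9) this gives

$$E=Sm_*(0)=\frac a{2\pi}\left(\frac A\beta+O(1)\right),\qquad V=S1(0)=\frac A{4\pi\beta}+O(1).$$

Since $A\to4$ and $a^2\sim\pi\beta/2$, Eq. (9) follows.

## S3. Counting eigenvalues for $1/2<H\le H_*$

*Comparison functions.*—Let $\kappa$ be a small momentum and write $y=k/\kappa$. Fix $\eta>0$ with $4\eta<\sigma-\beta$, and also with $\sigma+\eta<1/2$ if $H<H_*$. For $y\ge1$ define

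$$\begin{aligned}
\Delta&=\kappa^\sigma, &\chi_\pm&=y^{-\sigma}(1\pm My^{-\eta}), &&H<H_*,\\
\Delta&=\kappa^{1/2}\log(1/\kappa), &\chi_\pm&=y^{-1/2}(\log y\pm M\mp y^{-\eta}), &&H=H_*.
\end{aligned}$$

Set $\chi_\pm=0$ for $y<1$. The first two lines of Eq. (5) are equivalent to $N(\Delta)\asymp\kappa$. All constants below are independent of $\kappa$.

For all sufficiently large $M$,

$$\pm(\chi_\pm-K_0\chi_\pm)\ge|1-\Lambda(\sigma+\eta)|\,y^{-\sigma-\eta},\qquad y\ge1.\tag{S13}$$

Without the cutoff at $y=1$, this follows from Eq. (8). For $H<H_*$ we use $\Lambda(\sigma+\eta)<1$. At $H_*$ we use $\Lambda'(1/2)=0$ and $\Lambda(1/2+\eta)>1$.

The cutoff adds the integral of the untruncated function over $p<\kappa$. Because

$$K_0(k,p)\asymp k^{\beta-1}p^{-\beta}\qquad(p\le k),\tag{S14}$$

the term proportional to $M$ dominates this integral, uniformly in $k\ge\kappa$. It has the favorable sign, which proves Eq. (S13).

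Fix one such $M$ in $\chi_+$, leaving the value in $\chi_-$ free. Then $0<\chi_+\le Cy^{\eta-\sigma}$ for $y\ge1$. Let $\tilde K$ be the restriction of $K_*$ to $[\kappa,\pi]$. The region $\pi<p<2\pi$ contributes at least $c\Delta k^{-\beta}$ to $K_0\chi_+$ and is absent from $\tilde K\chi_+$. Equations (S11) and (S13) therefore give

$$\chi_+-\tilde K\chi_+\ge c\,(y^{-\sigma-\eta}+\Delta m_*)\quad\text{on }[\kappa,\pi].\tag{S15}$$

In particular, $(1-\tilde K)^{-1}$ exists on bounded functions and preserves positivity.

*Upper bound.*—We show that deleting the modes below $\kappa$ lowers the edge by at least $c\Delta$. Put $\bar m=m_*(1+\epsilon\chi_+)$. Since $\chi_+^2\le Cy^{-\sigma-\eta}$, a small fixed $\epsilon>0$ gives, on $[\kappa,\pi]$,

$$\frac1{\bar m}+S(\bar m\mathbf 1_{[\kappa,\pi]})\le E-\frac{\epsilon(\chi_+-\tilde K\chi_+)-\epsilon^2\chi_+^2}{m_*}\le E-c\Delta.$$

By Eq. (S3), the kernel $F\mathbf 1_{k,p\ge\kappa}$ has no spectrum above $E-c\Delta$. The same holds for every smaller kernel.

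For a bounded, piecewise continuous kernel $F'$, Eq. (3) describes the limiting spectrum of symmetric matrices with independent centered Gaussian entries of variance $F'(\pi i/L,\pi j/L)/2L$ [14]. Apply this to $F'=\min(F,\ell)$, with and without the first $\kappa L/\pi$ rows and columns. By Cauchy interlacing, the limiting measure of $F'$ has mass at most $\kappa/\pi$ above $E-c\Delta$.

As $\ell\to\infty$, its moments converge to those of $\mu$ by Eq. (S2). The measures therefore converge weakly, and

$$N(c\Delta)\le\kappa/\pi.\tag{S16}$$

*Response at the crossover momentum.*—Take $x=E+\Delta$. By Eqs. (S12) and (S14),

$$\phi-\tilde K\phi\le\Delta m_*+Cy^{\beta-1}\quad\text{on }[\kappa,\pi].$$

Comparison with Eq. (S15) gives $\phi\le C\chi_+\le Cy^{-3\eta}$. Together with Eq. (S11), this yields on $[\kappa,\pi]^2$

$$K_x(k,p)\ge[1-d(k)-d(p)]\,K_0(k,p),\qquad d(k)=C(y^{-3\eta}+k^{3\eta}).\tag{S17}$$

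We now bound $b_x$ from below. Define

$$u=\chi_-+\Delta k^{\eta-\sigma}\mathbf 1_{k\ge\kappa},\qquad g=\max(u,0)\,\mathbf 1_{[\kappa,\pi]}.$$

Until $M$ is chosen, the constants are independent of it. We have $\Lambda(\sigma-\eta)>1$, and $\Delta k^{\eta-\sigma}=o(1)\,y^{\eta-\sigma}$ as $\kappa\to0$. By Eq. (S14), the cutoff in the second term of $u$ changes $K_0u$ by only $o(1)\,y^{\beta-1}$. Hence, for small $\kappa$ and $k\ge\kappa$,

$$K_0u-u\ge c\,(y^{-\sigma-\eta}+\Delta k^{\eta-\sigma}).$$

For $p\ge\pi$ we have $u(p)\le C\Delta p^{\eta-\sigma}$. So $K_0g\ge K_0u-C\Delta k^{-\beta}$ on $[\kappa,\pi]$.

The function $g$ is bounded both by $Cy^{\eta-\sigma}$ and by $C\Delta k^{-\sigma}$. Use the first bound with the first term of $d$, and the second with the second. Equation (8) gives

$$d\,K_0g+K_0(d\,g)\le C\,(y^{-\sigma-2\eta}+\Delta k^{3\eta-\sigma}).$$

Combining these estimates with Eq. (S17), we obtain on $[\kappa,\pi]$

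$$K_xg-u\ge\big(cy^{-\sigma-\eta}-Cy^{-\sigma-2\eta}\big)+\Delta\big(ck^{\eta-\sigma}-Ck^{3\eta-\sigma}\big)-C\Delta k^{-\beta}.$$

The second bracket is bounded below. Choose a constant $Y$ such that, for $y\ge Y$, the first bracket is nonnegative and $\phi\le1/2$. Then choose $M$ so large that $u<0$ for $1\le y\le Y$.

Wherever $g>0$, we now have $g-K_xg\le C\Delta m_x$. Elsewhere this inequality is trivial. Equation (S4) therefore gives $g\le C\Delta b_x$. Since $\chi_-\ge c$ on some fixed interval $Y'\le y\le2Y'$,

$$b_{E+\Delta}(k)\ge c/\Delta\qquad\text{for }Y'\kappa\le k\le2Y'\kappa.\tag{S18}$$

*Lower bound.*—For these momenta, put $B(x)=b_x(k)^3$. By Eqs. (S4) and (S18), $B$ falls by at least one half between $E+\Delta$ and $E+C\Delta$. Convexity gives $-B'/B\ge c/\Delta$ at $E+\Delta$.

A completely monotone function is the Laplace transform of a positive measure. Jensen's inequality therefore gives, at the same point,

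$$(-1)^jB^{(j)}\ge B\,(-B'/B)^j\ge c_j\Delta^{-3-j}.$$

All other momenta contribute with the same sign. Differentiating Eq. (S5), we find for each integer $n\ge3$

$$\int\frac{\mu(d\lambda)}{(E+\Delta-\lambda)^n}\ge c_n\,\kappa\,\Delta^{-n}.\tag{S19}$$

Equation (S16), applied at larger momenta, and the bound $N\le1$ imply $N(t\Delta)\le Ct^{1+1/\sigma}\kappa$ for all $t\ge1$. Fix $n>2+1/\sigma$. Summing over dyadic intervals shows that the region $\lambda\le E-T\Delta$ contributes at most $CT^{-1}\kappa\Delta^{-n}$ to Eq. (S19). The rest contributes at most $N(T\Delta)\Delta^{-n}$.

For a large fixed $T$ we conclude that $N(T\Delta)\ge c\kappa$. With Eq. (S16), this proves the first two lines of Eq. (5).

## S4. The square-root phase

As $x\downarrow E$, the response increases to a function $m_E$ that is decreasing in $k$. Monotone convergence gives $1/m_E=E-Sm_E$ and $\|K_E\|_2\le1$. Testing $\|K_x\|_2<1$ on the function $m_x$ gives

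$$\langle m_E^2\rangle\le2/F(\pi,\pi).\tag{S20}$$

If $m_E$ is unbounded, then $E=Sm_E(0)$ and $m_E$ solves Eq. (6). We first exclude this for $H>H_*$.

*Boundedness for $H_*<H<1$.*—Suppose that $m_E$ is unbounded. Testing $\|K_E\|_2\le1$ on $\mathbf 1_{(0,k)}$, with $F\ge cF_0$, gives $m_E(k)\le Ck^{-\beta}$. Since

$$F(0,p)-F(k,p)\le F_0(p)-F_0(q)+Ck,$$

Eqs. (6) and (S8) give $m_E(k)\ge ck^{-\beta}$. Let $h_+$ and $h_-$ be the upper and lower limits of $m_E/m_0$ at zero. Both are finite and positive.

Choose $k_j\to0$ along which $h_+$ is attained. By Helly's theorem, a subsequence of the monotone functions $k_j^\beta m_E(k_jy)$ converges for every $y>0$. By dominated convergence, the limit $\hat m$ satisfies

$$1/\hat m=D_0\hat m,\qquad h_-m_0\le\hat m\le h_+m_0,\qquad\hat m(1)=h_+a.$$

The kernel of $D_0$ is strictly positive. Evaluation at $y=1$ thus gives $h_+h_-\le1$, with equality only if $\hat m=h_-m_0$ almost everywhere. A sequence attaining $h_-$ gives $h_+h_-\ge1$ in the same way. So equality holds, and the equation for $\hat m$ forces $h_-=h_+=1$.

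Thus $m_E/m_0\to1$ at zero. Rescaling test functions toward zero now gives $\Lambda(1/2)=\|K_0\|_2\le\|K_E\|_2\le1$. This contradicts $H>H_*$.

*Boundedness for $H\ge1$.*—Here $\sum_sR(r,s)^2\le Cr^{-3}$ for $r\ge1$. Parseval's identity and the triangle inequality give

$$\|F(0,\cdot)-F(k,\cdot)\|_2\le C\sum_{r\ge1}(1-\cos kr)\,r^{-3/2}\le C\sqrt k.$$

If Eq. (6) held, Cauchy–Schwarz and Eq. (S20) would give $m_E\ge ck^{-1/2}$. This contradicts Eq. (S20).

*The exponent $3/2$.*—Once $m_E$ is bounded, the edge is controlled by a single Perron eigenfunction, as in Ref. [3]. The function $m_E$ is continuous by Eq. (S1), and $m_x\to m_E$ uniformly by Dini's theorem.

The operator $K_E$ is compact on $C[0,\pi]$, with a kernel bounded below by a positive constant. By the Krein–Rutman theorem, its spectral radius is a simple eigenvalue with a positive eigenfunction $\varphi$. We normalize $\|\varphi\|_\infty=1$.

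This eigenvalue is at most one. If it were smaller, then for small $\epsilon>0$ the function $m_E(1+\epsilon\varphi)$ would satisfy the hypothesis of Eq. (S3) with some $x<E$. Hence $K_E\varphi=\varphi$.

Pairing Eq. (S4) with $\varphi$ gives $\langle\varphi m_x\rangle=\langle b_x(K_E-K_x)\varphi\rangle$, so $\|b_x\|_\infty\to\infty$. Compactness and Eq. (S4) then give $b_x/\|b_x\|_\infty\to\varphi$ uniformly. Put

$$Q(x)=\int\frac{\mu(d\lambda)}{(x-\lambda)^2}=\langle m_xb_x\rangle,\qquad\gamma=\frac{\langle\varphi^3\rangle}{\langle m_E\varphi\rangle^3}.$$

Equation (S5) becomes $-Q'\sim2\gamma Q^3$. Since $Q\to\infty$, integration gives $Q(E+\delta)\sim(4\gamma\delta)^{-1/2}$.

Karamata's Tauberian theorem for Stieltjes transforms [15] states that $\int(\delta+t)^{-2}dN(t)\sim c\,\delta^{-1/2}$ as $\delta\downarrow0$ implies $N(\delta)\sim(4c/3\pi)\,\delta^{3/2}$. Therefore

$$N(\delta)\sim\frac2{3\pi\sqrt\gamma}\,\delta^{3/2}.$$

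This completes the proof of the theorem.

*Independent sign noise.*—Fix $H\in(1/2,H_*]$ and replace $F$ by $\tau F+1-\tau$, with $0<\tau\le1/2$. Equations (S1)–(S5) and (S20) remain valid. The two stability tests above give $m_E(\pi)\le2$ and $m_E(k)\le C\tau^{-1/2}k^{-\beta}$, with $C$ independent of $\tau$. If $m_E$ were unbounded, we would have

$$\tfrac12\le1/m_E(\pi)=\tau Dm_E(\pi)\le C\sqrt\tau,$$

where $D$ refers to the original kernel. This fails for small $\tau$. The response is then bounded, and the preceding argument gives $N(\delta)\sim C\delta^{3/2}$.
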